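# How Many Neighbors Can a Robot Keep in View? Sharp Aperture Thresholds for Resilient Topology Control on Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which acyclic interaction graphs a planar multi-robot system (MRS) with identical limited fields of view (FOVs) can preserve, from every initial state with all links in view and under every bounded translational actuator fault. We allow any protocol in which a robot's input stays bounded while its own links and those upstream of it are safely in view. For triangular and sector FOVs of aperture below 180°, a graph can be preserved if and only if the robots watched by each robot are pairwise linked and their number is at most a *capacity*. A sector has capacity one below 60°, two from 60°, and three from 90°. A triangle has capacity one below 60° and two otherwise. If solutions must depend continuously on the initial state, the capacity is two for sectors of at least 90° and one in all other cases. Given exact relative measurements, potential-based control attains the continuous capacity under arbitrary gain tuning between positive bounds, and an event-triggered law attains the general capacity.

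## I. Introduction

Coordination in an MRS depends on robots keeping their neighbors within sensing range. For symmetric sensing, potential fields achieve this on any connected graph [2], and robustness to bounded inputs has also been studied [3]. Cameras make the problem asymmetric, since a robot may watch a neighbor that does not react to it. The framework of [4], [5] handles asymmetry through a semidefiniteness test on the directed edge Laplacian, and [6] searches for topologies that pass such a test. Mukherjee, Santilli, Gasparri and Williams [1] add gain tuning and fault rejection for robots with triangular FOVs. Their resilience theorem is stated for graphs with a spanning tree, and its proof uses the same test.

Other visibility guarantees concern leader-follower vehicles [7], relay chains [8], and formations on trees [9]. To our knowledge, no earlier work decides which graphs can be preserved with limited FOVs under faults. It is therefore unclear whether the restrictions in [1] come from the analysis, the controller, or the sensor. We answer this for acyclic graphs, with three contributions:

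i) We show that the potential-based law preserves every tree, however fast its gains vary between positive bounds. With a sector FOV of at least 90°, each robot may also watch two linked neighbors.

ii) We design an event-triggered law that holds one more neighbor at every aperture from 60° on.

iii) We construct attacks proving that both laws are optimal in their classes, as defined in Section II. In particular, with the triangular FOV of [1] and a single leader, continuous protocols preserve no acyclic graph other than a tree.

**Table I.** Capacities for aperture $\omega<180°$.

| FOV | Continuous protocols, $\kappa_c$ | All protocols, $\kappa$ |
|---|---|---|
| Triangle or sector, $\omega<60°$ | 1 | 1 |
| Triangle, $\omega\ge60°$ | 1 | 2 |
| Sector, $60°\le\omega<90°$ | 1 | 2 |
| Sector, $\omega\ge90°$ | 2 | 3 |

Our proofs borrow several ideas. The obstruction to continuous control is in the spirit of [10], and sampled feedback is a standard way around such obstructions [11]. The attacks use form closure from grasping [12]. The gain-independent analysis resembles the completely-S condition for reflected processes [13].

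Section II gives the model, and Section III identifies the rooted graphs that pass the edge Laplacian test. Sections IV and V analyze the two control laws. Section VI proves the matching impossibility results. Section VII gives an example, and Section VIII concludes.

## II. Preliminaries

Robot $i$ has pose $s_i=(p_i,\theta_i)\in\mathbb R^2\times S^1$ and dynamics
$$\dot s_i=u_i+(\delta_i,0).$$
As in [1], the actuator fault $\delta_i$ affects only position. It is measurable and bounded, with a bound unknown to the designer. Let $R_\theta$ denote rotation by $\theta$, and put $J=R_{\pi/2}$ and $e(\gamma)=(\cos\gamma,\sin\gamma)$.

Fix an aperture $\omega=2\alpha\in(0,\pi)$. In its body frame, every robot has the FOV $\mathcal T=\{z:d_+(z),d_-(z),d_0(z)>0\}$, where
$$d_\pm(z)=z_1\sin\alpha\mp z_2\cos\alpha,\qquad d_0(z)=\begin{cases}\cos\alpha-z_1&\text{(triangle)},\\(1-|z|^2)/2&\text{(sector)}.\end{cases}$$
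These functions are concave. Both FOVs have two sides of length one meeting at the robot. Both lie in the open unit disk and contain a radial segment $(0,\rho]\,e(\gamma)$ of every length $\rho<1$.

The links to be preserved form an acyclic digraph $\mathcal G=(\mathcal V,\mathcal E)$. Robot $i$ *watches* its out-neighbors $\mathcal N_i^+$, and link $(i,j)$ is *in view* if
$$z_{ij}=R_{\theta_i}^T(p_j-p_i)\in\mathcal T.$$
Other robots may enter a FOV without creating links. Occlusions and collisions are not modeled. A *leader* watches nobody and has $u_i=0$, so $\delta_i$ is its exogenous velocity. A *clique* is a set of robots any two of which are joined by an edge in some direction.

The *upstream set* $\mathcal U_i$ consists of the robots other than $i$ that are reachable from $i$. A set of robots is *closed* if it contains the out-neighbors of its members. A state of a closed set is *feasible* if all links leaving its members are in view.

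**Definition 1.** A *protocol* is a causal rule for the inputs, possibly using the exact past poses of the whole team, that gives a unique absolutely continuous solution until a link is lost. It must satisfy the following condition. For each closed set $A$ and each compact set $\mathcal X$ of feasible states of $A$, there is $M>0$ such that
$$|u_j(t)|\le M\qquad(j\in A)\tag{1}$$
whenever $t\le1/M$ and the state of $A$ has stayed in $\mathcal X$ during $[0,t]$.

Condition (1) expresses that interactions are directed. A robot may communicate with its followers and help them, but it does not exert unbounded effort on their behalf.

**Definition 2.** A protocol is *resilient* if, for every feasible initial state and every bounded fault, the solution exists and is feasible for all $t\ge0$. It is *continuous* if, for each fixed fault, the solution is jointly continuous in time and the initial state while it remains feasible.

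For example, a protocol given by locally Lipschitz feedback, with internal states initialized at fixed values, is continuous.

We also need a measure of how well a finite set $P$ fits in a FOV. Fix $z^\circ\in\mathcal T$ and define
$$N(z)=\inf\{\lambda>0:z\in z^\circ+\lambda(\mathcal T-z^\circ)\},$$
$$g((p,\theta),P)=\max_{x\in P}N\big(R_\theta^T(x-p)\big),\qquad \lambda(\theta,P)=\min_p g((p,\theta),P).$$
The function $N$ is convex and Lipschitz, and a robot at pose $s$ sees all of $P$ exactly when $g(s,P)<1$. The number $\lambda(\theta,P)$ is the scale of the smallest copy of $\overline{\mathcal T}$ with heading $\theta$ that contains $P$. It is continuous and satisfies $\lambda(\theta,cP)=c\lambda(\theta,P)$ for $c>0$. The set $P$ can be seen with heading $\theta$ exactly when $\lambda(\theta,P)<1$.

## III. Directed Coordination Framework

The controllers of [1], [5] have the form
$$u_i=-\sum_{j\in\mathcal N_i^+}k_{ij}(t)\nabla_{s_i}\bar V_{ij},\qquad \bar V_{ij}=\sum_{f\in\{+,-,0\}}\phi\big(d_f(z_{ij})\big)+\Psi_{ij}(z_{ij}).\tag{2}$$
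We allow any barrier $\phi\in C^2(0,\infty)$ with $\phi'<0$ and $\phi'(d)\to-\infty$ as $d\downarrow0$. The term $\Psi_{ij}$, which is Gaussian in [1], may be any $C^2$ function on the plane. With uniformly bounded gains, (2) satisfies (1), however the gains are computed.

Let $\mathcal B$ be the incidence matrix of $\mathcal G$ and $\mathcal B_+$ its outgoing part. The hypothesis of [1, Theorem 1] is equivalent to
$$\xi^T\mathcal B^T\mathcal B_+\xi\ge0\quad\text{for all }\xi\in\mathbb R^{|\mathcal E|}.\tag{3}$$

**Proposition 1.** *Suppose that $\mathcal G$ has a single leader. Then (3) holds if and only if $\mathcal G$ is a tree and the undirected forest left by deleting the leader has adjacency spectral radius at most two.*

*Proof.* With $o_i=\sum_j\xi_{ij}$, the form in (3) equals $\sum_io_i^2-\sum_{(i,j)\in\mathcal E}\xi_{ij}o_j$. Suppose $i$ watches two robots $j,h$. One of them, say $j$, watches some robot $l$. Setting $\xi_{ij}=2$, $\xi_{ih}=-2$, $\xi_{jl}=1$ and all other entries to zero gives the value $-1$. Hence (3) forces a tree. On a tree the form is $\frac12o^T(2I-\mathcal A)o$, where $o$ ranges over all vectors indexed by the followers and $\mathcal A$ is their adjacency matrix. ∎

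By Smith's classification [14], the trees of spectral radius at most two are the simply laced Dynkin and affine Dynkin trees. For instance, (3) fails if five robots watch the same follower.

## IV. Distributed FOV Control with Arbitrary Gain Tuning

In this section, we replace (3) by a geometric condition. We construct an invariant set that works for all gain signals at once.

**Theorem 1.** *Let $\mathcal G$ be acyclic, and let every $\mathcal N_i^+$ be a clique of at most $\kappa_c$ robots. Let the gains be any measurable signals with $0<\underline k\le k_{ij}(t)\le\bar k$. Under (2), for every feasible initial state and bounded fault, all $z_{ij}$ remain in a compact subset of $\mathcal T$ for all time, and all inputs are bounded.*

*Proof.* We first check the following property:

(P) Every set of at most $\kappa_c$ points with diameter below one has a translate in $\mathcal T$.

This is clear for one point. If $\kappa_c=2$, then $\overline{\mathcal T}$ contains a unit quarter disk. In coordinates along its sides, a unit vector $(x,y)$ is parallel to a radius if $xy\ge0$. Otherwise it is parallel to the unit chord from $(|x|,0)$ to $(0,|y|)$. Thus $\overline{\mathcal T}$ contains a unit segment in every direction, and shrinking toward $z^\circ$ gives (P).

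We now use induction along the acyclic order. Consider a follower $i$ with $m$ out-neighbors, and assume the claim upstream. These neighbors have bounded velocities. Since they form a clique, their mutual distances are at most $1-\varepsilon$ for some $\varepsilon>0$. Until robot $i$ loses a link, $Z=(z_{ij})_j$ therefore lies in the compact set
$$\mathcal Z=\{Z\in\overline{\mathcal T}^{\,m}:\operatorname{diam}Z\le1-\varepsilon\}.$$

Index the $3m$ constraints by $q=(j,f)$, and put
$$d_q=d_f(z_{ij}),\qquad a_q=-\big(\nabla d_f(z_{ij}),\ \nabla d_f(z_{ij})\cdot Jz_{ij}\big),\qquad\beta_q=k_{ij}|\phi'(d_q)|.$$
Here $a_q$ is the gradient of $d_q$ with respect to $s_i$, written in the body frame. The body velocity of robot $i$ is $\sum_q\beta_qa_q+O(1)$, so
$$\dot d_q=\sum_{q'}\beta_{q'}\,a_q\cdot a_{q'}+O(1),\qquad|\dot Z|=O\Big(1+\sum_q\beta_q\Big).\tag{4}$$

Let $I$ be a nonempty set of constraints, and let $Z\in\mathcal Z$ satisfy $d_q=0$ for all $q\in I$. By (P), some translation $v$ moves $Z$ into $\mathcal T$. Concavity gives $\nabla d_f(z_{ij})\cdot v>0$ for all $(j,f)\in I$. Hence the convex hull of $\{a_q\}_{q\in I}$ misses the origin. Its point of least norm, $b=\sum_{q\in I}y_qa_q$, satisfies $b\cdot a_q>0$ for all $q\in I$. After a small perturbation, the weights $y_q$ are positive and still sum to one.

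These inequalities are open in $Z$ and convex in $y$. A partition of unity thus gives smooth positive weights $y^I_q(Z)$, summing to one, that satisfy them wherever all constraints in $I$ vanish on $\mathcal Z$. Define
$$h_I=\sum_{q\in I}y_q^Id_q,\qquad b_I=\sum_{q\in I}y^I_qa_q.$$
By compactness, there is $\eta>0$ such that, on $\mathcal Z$ and for every $I$,
$$\eta\max_{q\in I}d_q\le h_I\le\max_{q\in I}d_q,\tag{5}$$
and $b_I\cdot a_q\ge2\eta$ for $q\in I$ whenever $h_I\le\eta$. In that region, (4) yields a constant $C$ with
$$\dot h_I\ge(2\eta-Ch_I)\sum_{q\in I}\beta_q-C\Big(1+\sum_{q\notin I}\beta_q\Big).\tag{6}$$

Choose thresholds $\varepsilon_{3m},\dots,\varepsilon_1>0$, in this order, with $\varepsilon_{3m+1}=1$. Take $\varepsilon_l$ smaller than $\eta$, $\eta/C$, $\eta\varepsilon_{l+1}$ and all initial values $h_I(0)$, and so small that
$$\eta\,\underline k\inf_{0<d\le\varepsilon_l/\eta}|\phi'(d)|>C\Big(1+3m\bar k\max_{\varepsilon_{l+1}\le d\le1}|\phi'(d)|\Big).\tag{7}$$

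Suppose there is a first time at which some $h_I$ equals $\varepsilon_l$, where $l=|I|$. By (5), $d_q\le\varepsilon_l/\eta<\varepsilon_{l+1}$ for $q\in I$. For $q\notin I$, we have $h_{I\cup\{q\}}\ge\varepsilon_{l+1}$, so (5) forces $d_q\ge\varepsilon_{l+1}$. By (6), (7) and continuity of $Z$, $\dot h_I>0$ almost everywhere near that time. This contradicts its being the first such time.

Taking singletons $I$ gives $d_q>\varepsilon_1$ throughout. The input of robot $i$ is therefore bounded, and its solution exists for all time. ∎

**Remark 1.** Link preservation thus needs neither a bound on the gain rates nor the Lyapunov correction term of [1]. The proof also applies to a half disk, $\omega=\pi$. There, (P) holds for any number of points: place the rearmost point just ahead of the robot. Cliques of every size can then be watched, so the finite capacities of sectors are caused by the corner at the robot.

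## V. Event-Triggered Resilient Control Design

Property (P) lets a robot see its neighbors at every heading. With one more neighbor, some headings become unusable and the robot must choose which way to turn. We first show that it cannot be trapped.

**Lemma 1.** *If $P$ has at most $\kappa$ points, every local minimum of $g(\cdot,P)$ has value at most $\operatorname{diam}P$.*

*Proof.* For one point, convexity in $p$ shows that the value is zero. Otherwise $\omega\ge60°$. Let $\lambda$ be the value of a local minimum. Then $P$ lies in a copy of $\overline{\mathcal T}$ of scale $\lambda$, and in no nearby smaller copy.

*Triangle.* Here $P$ has two points, with difference $x$. For a given heading, the smallest enclosing copy is cut out by three supporting lines, so it is unique and varies continuously. Together with convexity in $p$, this shows that our heading locally minimizes $\lambda(\cdot,P)$.

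Now $\lambda(\theta,P)=|x|/\rho(\theta)$, where $\rho(\theta)$ is the radius of the hexagon $\overline{\mathcal T}-\overline{\mathcal T}$ in direction $R_\theta^Tx$. This radius has local maxima only at vertices. The vertices are the signed side vectors of $\mathcal T$, of lengths $1$ and $2\sin\alpha\ge1$. Hence $\lambda\le|x|$.

*Sector.* Put the apex of the enclosing copy at the origin, and suppose $\lambda>\operatorname{diam}P$. A farthest point $x^*\in P$ has $|x^*|=\lambda$. Every $x\in P$ satisfies $|x-x^*|<|x^*|$, so
$$x\cdot x^*>0.\tag{8}$$
In particular, no point of $P$ is at the apex.

If $P$ subtends an angle below $\omega$, move the apex slightly toward $x^*$. By (8), all farthest points come closer, giving a nearby smaller sector. Thus $P$ has points $a,b$ on the two different sides.

If $P=\{a,b\}$, only one of them is farthest, since otherwise $|a-b|=2\lambda\sin\alpha\ge\lambda$. If $P$ has three points, then $\omega\ge90°$, and (8) prevents a farthest point from lying on a side. In that case $x^*$ is the third point and lies strictly between the sides. In both cases the farthest point is unique.

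Slide the apex along the circle through $a$, $0$ and $b$, keeping the sides through $a$ and $b$. By the inscribed angle theorem, the aperture stays $\omega$ for small motions. On a circle, every local minimum of the distance to $x^*$ is global. Since $|a-x^*|<|x^*|$, the origin is not such a minimum. We again obtain a nearby smaller enclosing sector, a contradiction. ∎

We can now define the law for a follower with $m\le\kappa$ out-neighbors forming a clique. Its measurement $Z=(z_{ij})_j$ belongs to the open set $\mathcal O=\{Z\in\mathcal T^m:\operatorname{diam}Z<1\}$. Write $0$ for its current pose in the body frame, and call $\mu(Z)=1-g(0,Z)$ its *margin*. A *plan* for $Z$ is a $C^1$ path of poses $\zeta$, with $\zeta(0)=0$, such that
$$1-g(\zeta(r),Z)>\frac{\mu(Z)}2\quad(0\le r\le1),\qquad1-g(\zeta(1),Z)>\frac{1-\operatorname{diam}Z}2.\tag{9}$$

Plans exist. The component of $\{s:g(s,Z)<1-\mu(Z)/2\}$ containing $0$ is open and relatively compact. The minimum of $g$ over its closure is attained in the component, and is at most $\operatorname{diam}Z$ by Lemma 1. Any $C^1$ path within the component to that minimizer is a plan.

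A plan for $Z$ is also a plan for all nearby measurements. Using a locally finite cover of $\mathcal O$, we assign plans so that only finitely many occur on each compact subset. Each follower repeats the following steps:

1. Measure $Z$ and set $\mu=\mu(Z)$.
2. Apply the open-loop input that would traverse the assigned plan in time $\mu^2$.
3. Return to Step 1 when the plan ends, or earlier if the measured margin falls to $\mu/4$.

This rule satisfies (1) and requires no communication.

**Theorem 2.** *Let $\mathcal G$ be acyclic, and let every $\mathcal N_i^+$ be a clique of at most $\kappa$ robots. Then the event-triggered protocol is resilient. Along each solution, the inputs are bounded, and the margins and times between each robot's samples are bounded away from zero.*

*Proof.* We again use induction along the acyclic order. The out-neighbors of robot $i$ have bounded velocities and diameter at most $1-\varepsilon$. Its heading follows the plan exactly. Hence, at time $t$ after a sample, the true margin differs from the planned margin by at most $Ct$, for a constant $C>0$.

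Put $\mu_*=\min\{1/(4C),\varepsilon/4\}$. If a sampled margin satisfies $\mu\le\mu_*$, the deviation during the plan is at most $C\mu^2\le\mu/4$. By (9), the plan is completed, and its final margin exceeds $\varepsilon/2-\mu/4>\mu$. If instead $\mu>\mu_*$, Step 3 makes the next sampled margin at least $\mu_*/4$.

All sampled margins are therefore at least $\underline\mu=\min\{\mu(Z(0)),\mu_*/4\}$. The margin never falls below $\underline\mu/4$, and samples are at least $\min\{\underline\mu^2,\underline\mu/(4C)\}$ apart. The measurements stay in a compact subset of $\mathcal O$, so finitely many plans occur and the input is bounded. ∎

## VI. Limits of Resilient Control

### A. Dilation Attacks

Our attacks dilate part of the formation so quickly that its bounded inputs have little effect. We use two elementary facts about a closed set $A$.

(F1) If $(p,\theta)$ is a feasible state of $A$, then so is $(cp,\theta)$ for $0<c\le1$ and for $c$ slightly above one. This holds because $\mathcal T$ is open and $c\mathcal T\subseteq\mathcal T$ for $0<c\le1$.

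(F2) There are $\varrho>0$ and fixed poses for the robots outside $A$ that extend every feasible state of $A$ with positions in the ball $B(0,\varrho)$ to a feasible state of the team.

For (F2), place the remaining robots on $[-\frac12\cos\alpha,-\frac14\cos\alpha]\times\{0\}$ with heading zero, each behind those it watches. Each then sees the robots ahead of it on this segment and a neighborhood of the origin. With $A$ empty, this also shows that every acyclic graph has a collinear feasible state.

Call $P$ *attainable* for robot $i$ if it is the set of positions of $\mathcal N_i^+$ in a feasible state of $\mathcal U_i$. Call $P$ *jammed* if, for some $\vartheta\in(0,\pi)$,
$$\lambda(0,P)=1<\lambda(\theta,P)\qquad(0<|\theta|\le\vartheta).$$

**Lemma 2.** *Let $P$ be attainable for some robot $i$.*

*(a) If $\lambda(\theta,P)\ge1$ for every $\theta$, no protocol is resilient.*

*(b) If $P$ is jammed, no protocol is resilient.*

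*(c) If $\lambda(\theta,P)\ge1$ for some $\theta$, no continuous protocol is resilient.*

*Proof.* Suppose a resilient protocol is given. Let $A$ be closed, and let $(cp^*,\theta^*)$ be a feasible state of $A$ for all $c\in[c_0,c_1]$. Start $A$ at $(c_0p^*,\theta^*)$, with $c_0$ small enough for (F2). Apply the faults $\delta_j=p_j^*/\tau$, $j\in A$, until $c(t)=c_0+t/\tau$ reaches $c_1$.

Use (1) on a compact feasible neighborhood of this path of states. For small $\tau$, the state of $A$ cannot leave that neighborhood, and it equals
$$\big(c(t)p^*,\theta^*\big)+O(\tau).\tag{10}$$
The estimate is uniform in the states of the other robots. For each fixed $\tau$ the fault is bounded.

Now let $(p^*,\theta^*)$ be a feasible state of $\mathcal U_i$ that realizes $P$. By (F1), we may take $c_1=1+\varepsilon$ for any sufficiently small $\varepsilon>0$. Let $P(t)$ be the actual positions of $\mathcal N_i^+$.

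(a) For small $\tau$, (10) gives $\lambda(\theta,P(t))>1$ for all $\theta$ at the end of the attack. A link has been lost.

(b) Choose $\varepsilon$ so that also $(1-\varepsilon)\lambda(\pm\vartheta,P)>1$. Since $\lambda(0,(1-\varepsilon)P)<1$, there is $p_i^*$ such that the pose $((1-\varepsilon)p_i^*,0)$ sees $(1-\varepsilon)P$. Include robot $i$ in the dilation, with $\theta_i^*=0$. Estimate (10) holds for $\mathcal U_i\cup\{i\}$ until $c=1-\varepsilon$, and for $\mathcal U_i$ until $c=1+\varepsilon$.

Take $\tau$ small. When $c=1-\varepsilon$, we have $|\theta_i|<\vartheta$. From then on $\lambda(\pm\vartheta,P(t))>1$, so the heading cannot leave $(-\vartheta,\vartheta)$. At the end, $\lambda(\theta,P(t))>1$ throughout this interval, a contradiction.

(c) Let $\lambda(\theta^\sharp,P)\ge1$, and fix $z\in\mathcal T$ with $|z|<\varrho$, where $\varrho$ comes from (F2) for $\mathcal U_i\cup\{i\}$. For $\psi\in S^1$, start robot $i$ at the pose $(-R_\psi z,\psi)$. If $c_0$ is small, this pose sees $c_0P$ for every $\psi$. By (F2), we obtain a continuous loop of feasible initial states of the team.

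Apply the same attack on $\mathcal U_i$ to all these states. For a continuous protocol, the maps $\psi\mapsto\theta_i(t)$ form a homotopy starting at the identity of $S^1$. The final map has degree one and is therefore onto. Some solution thus ends with $\theta_i=\theta^\sharp$. But (10) gives $\lambda(\theta^\sharp,P(t))>1$ at that time, a contradiction. ∎

We next construct jammed sets of two, three and four points.

**Lemma 3.** *For all sufficiently small $\sigma>0$, the following sets are jammed:*

- *$P_1=\{e(\alpha),e(-\alpha)\}$, for either FOV;*
- *$P_2=\{(\cos\alpha,\sigma),(\cos\alpha,-\sigma),0\}$, for a triangle;*
- *$P_3=\{\sigma e(\alpha),\sigma e(-\alpha),e(\alpha)\}$, for a sector with $\omega<90°$;*
- *$P_4=\{\sigma e(\alpha),\sigma e(-\alpha),e(\gamma),e(-\gamma)\}$, for a sector and $0<\gamma<\alpha$.*

*Proof.* Each set lies in $\overline{\mathcal T}$. Call a velocity field $z\mapsto v+rJz$ *admissible* if $\nabla d_f(z)\cdot(v+rJz)\ge0$ whenever $z$ is in the set and $d_f(z)=0$. The possible conditions are
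$$\begin{aligned}d_\pm(v)\mp r\rho&\ge0&&\text{at a side point }\rho e(\pm\alpha),\\ e(\gamma)\cdot v&\le0&&\text{at an arc point }e(\gamma),\\ v_1-ry&\le0&&\text{at a far-edge point }(\cos\alpha,y).\end{aligned}$$
We claim that only $(v,r)=0$ is admissible.

Adding the two side conditions at equal $\rho$ gives $v_1\ge0$ for all four sets. Two symmetric arc contacts then force $v=0$, and the side conditions give $r=0$. Two symmetric far-edge contacts instead force $v_1=r=0$, and the side conditions give $v_2=0$. This settles $P_1$, $P_2$ and $P_4$.

For $P_3$, take $\sigma<\cos\omega$. The affine function $\chi(\rho)=d_+(v)-r\rho$ is nonnegative at $\sigma$ and at $1$. Using $d_-(v)=\sin\omega\,e(\alpha)\cdot v-\cos\omega\,d_+(v)$, the remaining conditions give
$$\cos\omega\;\chi(\sigma/\cos\omega)\le\sin\omega\;e(\alpha)\cdot v\le0.$$
Since $\sigma<\sigma/\cos\omega<1$, the function $\chi$ vanishes identically. Hence $r=d_+(v)=e(\alpha)\cdot v=0$, proving the claim.

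Let $P$ be one of the four sets. Suppose $R_{r_l}P+v_l\subset\overline{\mathcal T}$ for a sequence $0\ne r_l\to0$. The vectors $v_l$ are bounded. By concavity of the $d_f$, any limit point of them is an admissible translation, so $v_l\to0$. Any limit point of $(v_l,r_l)/|(v_l,r_l)|$ is then nonzero and admissible, a contradiction. Thus $\lambda(\theta,P)>1$ for small $\theta\ne0$. Since $\lambda(0,P)\le1$, continuity gives $\lambda(0,P)=1$. ∎

### B. Characterization of the Resilient Graphs

It remains to realize these sets inside an arbitrary graph, which gives our main result.

**Theorem 3.** *Let all robots have the same triangular or sector FOV with $0<\omega<\pi$, and let $\kappa,\kappa_c$ be as in Table I. An acyclic graph admits a resilient protocol if and only if every $\mathcal N_i^+$ is a clique of at most $\kappa$ robots. It admits a resilient continuous protocol if and only if the same holds with $\kappa_c$.*

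*Proof.* Sufficiency follows from Theorem 2, and from Theorem 1 with constant gains. For necessity, let $\kappa_*$ be the relevant capacity. Choose a robot $i$ that violates the condition while no robot in $\mathcal U_i$ does.

*Unlinked neighbors.* Suppose $j,h\in\mathcal N_i^+$ are not linked. No robot of $\mathcal U_i$ watches both. Since $\operatorname{diam}\mathcal T<2$, we can choose $\rho<1$ with $2\rho>\operatorname{diam}\mathcal T$. On a line, put $j$ at $\rho$ and $h$ at $-\rho$. Each robot will aim a radial segment of its FOV, of length greater than $\rho$, along this line. Robots $j$ and $h$ aim at the origin.

Place the other robots of $\mathcal U_i$ in a small cluster at the origin, each after its out-neighbors. A robot that watches $j$ goes to the left end of the cluster and aims right. Any other robot goes to the right end and aims left. This state is feasible and has $|p_j-p_h|>\operatorname{diam}\mathcal T$. Lemma 2(a) applies.

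*Too many neighbors.* Otherwise $\mathcal N_i^+$ is a clique of $m>\kappa_*$ robots. By acyclicity, one member $\ell$ watches all the others. As $\ell$ satisfies the condition, $m=\kappa_*+1$ and $\ell$ watches nobody else. Moreover, $\mathcal U_i=\{\ell\}\cup\mathcal U_\ell$. We may put $\mathcal U_\ell$ in a collinear feasible state, shrink it, and move it rigidly.

*Case $m=2$.* Every pair of points at a distance in $(0,1)$ is attainable. For general protocols this case means $\omega<60°$. Then $P_1$ has diameter $2\sin\alpha<1$, and Lemma 2(b) applies.

For continuous protocols, the FOV is a triangle or a sector with $\omega<90°$. It lies in an open strip of width $w<1$, with $w=\cos\alpha$ or $w=\sin\omega$, respectively. Two points at distance $w$, aligned across the strip, cannot both be seen at that heading. Lemma 2(c) applies.

*Case $m=3$.* The two robots watched by $\ell$ can be put at any sufficiently close pair of distinct points. It remains only to check that $\ell$ can see them.

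For general protocols and a triangle, use $P_2$ with $\ell$ at the origin. With heading $\alpha/2$, it sees the other two points when $\sigma$ is small. For general protocols and a sector, we have $\omega<90°$, and we use $P_3$ with $\ell$ at $e(\alpha)$. Its distances to the other points are $1-\sigma$ and $(1-2\sigma\cos\omega+\sigma^2)^{1/2}$. For small $\sigma$, both are below one and the points subtend a small angle. In either case Lemma 2(b) applies.

For continuous protocols the FOV is a sector. Use $P=\{\sigma e(\alpha),\sigma e(-\alpha),e(0)\}$ with $\ell$ at $e(0)$. This is attainable for small $\sigma$ because $1-2\sigma\cos\alpha+\sigma^2<1$. A translation $v$ moving $P$ into $\mathcal T$ would need $v_1>0$ by the two side points, and $v_1<0$ by the arc point. Thus $\lambda(0,P)\ge1$, and Lemma 2(c) applies.

*Case $m=4$.* The FOV is a sector with $\omega\ge90°$. Among the three robots watched by $\ell$, let $\ell'$ be the one that watches the other two. Then $\mathcal U_i=\{\ell,\ell'\}\cup\mathcal U_{\ell'}$. Arrange $\mathcal U_{\ell'}$ collinearly with those two robots at $\sigma e(\pm\alpha)$. Its positions have the form $x=\sigma(\cos\alpha,y)$, where $|y|\le Y$ and $Y$ is independent of $\sigma$.

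Choose $0<\gamma<\pi/6$ with $Y\tan\gamma<\cos\alpha$. Put $\ell'$ at $e(\gamma)$ and $\ell$ at $e(-\gamma)$. For small $\sigma$, all the above positions satisfy
$$|x-e(\pm\gamma)|^2\le1-2\sigma(\cos\alpha\cos\gamma-Y\sin\gamma)+O(\sigma^2)<1.$$
So $\ell'$ can see all of $\mathcal U_{\ell'}$. Robot $\ell$ is at distance $2\sin\gamma<1$ from $\ell'$. As $\sigma\to0$, its three neighbors subtend an angle tending to $\pi/2-\gamma<\omega$, so it can see them too. Hence $P_4$ is attainable, and Lemma 2(b) completes the proof. ∎

**Remark 2.** The impossibility results grant exact measurements of the whole team, so better sensing or estimation cannot remove them. The size of the attack depends on the protocol. Theorem 3 does not exclude guarantees for a prescribed fault bound.

**Remark 3.** For triangular FOVs and continuous protocols, Theorem 3 leaves each follower one neighbor. Let $m_{ij}$ be its nominal interaction and $\Pi$ the projection onto its line of sight. The fitting cost of [1] is then
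$$\tfrac12|k_{ij}\Pi m_{ij}-m_{ij}|^2=\tfrac12(k_{ij}-1)^2|\Pi m_{ij}|^2+\tfrac12|(I-\Pi)m_{ij}|^2.$$
Thus, on every acyclic graph that such protocols can preserve, the constant gains $k_{ij}=1$ already minimize this cost.

## VII. A Three-Robot Example

The obstruction can appear under (2) with no fault at all. Take triangular FOVs. Let robot 1 be a stationary leader, let robot 2 watch it, and let robot 3 watch both. Write $h=\cos\alpha$, and choose $\rho e(\gamma)\in\mathcal T$ with $h<\rho<1$. Choose $\Psi_{21}$ so that $\bar V_{21}=\frac12|z_{21}-\rho e(\gamma)|^2$ near the segment $[h/2,\rho]\,e(\gamma)$. Let $\Psi_{31}$ and $\Psi_{32}$ be symmetric about the FOV axis.

Start the three robots on the horizontal axis at $0$, $-h/2$ and $-3h/4$, with $\theta_2=-\gamma$ and $\theta_3=0$. This state is feasible. Robot 2 feels no torque, and its distance $L$ from the leader obeys $\dot L=k_{21}(\rho-L)$. By symmetry, robot 3 stays on the axis with heading zero, where it can see both neighbors only while $L<h$. For all gain signals in $[\underline k,\bar k]$, a link is therefore lost by time
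$$\frac1{\underline k}\ln\frac{\rho-h/2}{\rho-h}.$$
For $\omega\ge60°$, the event-triggered protocol preserves the same graph under every bounded fault. For a sector with $\omega\ge90°$, so does (2) itself.

## VIII. Conclusion

We characterized the acyclic graphs that identical robots with triangular or sector FOVs can preserve under all bounded actuator faults, for protocols satisfying (1). Potential-based control is optimal among continuous protocols, but a triangular FOV limits each robot to one neighbor. A second neighbor requires a sector of at least 90°, or a discontinuous protocol and an aperture of at least 60°. A third requires both a sector of at least 90° and a discontinuous protocol, and a fourth is impossible below 180°. Graphs with directed cycles, and matching positive results under sensor faults, remain open.
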